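# Convex Training and $\mathcal H$-Consistency: A Dichotomy for Symmetric Surrogate Losses under Realizable Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Agarwal (2020) showed that one-vs-all surrogates become consistent for realizable linear multiclass models when they are minimized over a certain class of piecewise linear scoring functions. The resulting training problem is not convex. We determine when such a repair can keep training convex, for every nonnegative, convex, symmetric surrogate that is calibrated on deterministic labels. The deciding condition, which we call the *exclusion property*, is that the loss of one label can grow without bound while the losses of all other labels stay bounded.

With $n$ classes and $d$ features, a surrogate with this property has a scoring class with $n(d+1)$ parameters that has a convex objective, produces exactly the linear classifiers, and satisfies a linear excess risk bound on realizable distributions. This covers the one-vs-all logistic and hinge surrogates. Without the property, every realizable consistent scoring class with a convex objective needs at least $e^{d/C}$ parameters once $d\ge Cn$, where $C$ is an absolute constant. This bound allows arbitrary measurable features and nonlinear predictions, and it applies to the Lee–Lin–Wahba surrogates for $n\geq3$. For the squared loss, no finite number of parameters suffices.

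## 1 Introduction and Related Work

Consider multiclass classification with instances in $\mathbb R^d$ and labels in $[n]$, where $n\ge2$. A surrogate risk minimization algorithm chooses a loss $\psi:[n]\times\mathbb R^n\to\mathbb R_+$ and a class $\mathcal F$ of scoring functions $\mathbf f:\mathbb R^d\to\mathbb R^n$. It minimizes the $\psi$-risk over $\mathcal F$ and predicts with $\operatorname{argmax}\circ\mathbf f$.

Long and Servedio (2013) showed that calibration of $\psi$ does not make this procedure succeed with linear scores, even when the labels come from the class $\mathcal H_{\rm lin}$ of linear classifiers. Zhang and Agarwal (2020) repaired the one-vs-all surrogates by changing $\mathcal F$. Writing $\mathbf s=\mathbf W\mathbf x+\mathbf b$, their class $\mathcal F_{\rm spwlin}$ has scores $f_y=s_y-\max_{k\ne y}s_k$. Their main result (Theorem 2) states that the one-vs-all logistic surrogate is realizable $\mathcal H_{\rm lin}$-consistent over this class. The 0-1 error is at most $1/\ln2$ times the excess surrogate risk.

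This repair gives up convexity, which is the usual reason for using a surrogate. For $n\ge3$, take $y=1$ and $\mathbf s=(t,-t,1,-1,\dots,-1)$. The loss is then a smooth function of $t$ plus $\ln(1+e^{1-|t|})$, so it has a concave kink at $t=0$.

We ask for which surrogates some scoring class gives both consistency and a convex objective. For convex, symmetric, realizable calibrated surrogates we prove a dichotomy.

- **With the exclusion property, $n(d+1)$ parameters suffice** (Theorem 2). For the one-vs-all logistic surrogate, we keep the loss, the parameters and the classifiers of Zhang and Agarwal. The objective becomes convex and smooth, and the constant becomes $1/(2\ln2)$ (Proposition 3).
- **Without it, at least $e^{d/C}$ parameters are necessary for $d\ge Cn$** (Theorem 4). The parameters may enter the scores in any way that keeps the loss convex.

Table 1 gives examples.

**Table 1.** Parameters for realizable $\mathcal H_{\rm lin}$-consistency with a convex objective. Here $\phi:\mathbb R\to\mathbb R_+$ is convex with $\phi'(0)<0$, and $\bar u$ is the mean of $\mathbf u$.

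| Surrogate | $\psi(y,\mathbf u)$ | Parameters |
|---|---|---|
| One-vs-all, $\phi$ nonincreasing (logistic, hinge) | $\phi(u_y)+\sum_{k\ne y}\phi(-u_k)$ | $n(d+1)$ suffice |
| Lee–Lin–Wahba, $n\ge3$ | $\sum_{k\ne y}\phi(\bar u-u_k)$ | at least $e^{d/C}$ if $d\ge Cn$ |
| One-vs-all, $\phi$ not monotone (squared) | $\phi(u_y)+\sum_{k\ne y}\phi(-u_k)$ | no finite number suffices |

**Related work.** Later work gives $\mathcal H$-consistency bounds for many multiclass surrogates (Awasthi et al., 2022; Mao et al., 2023; Mohri and Zhong, 2026). Those bounds concern a given scoring class and in general contain minimizability gaps. Doğan et al. (2016) documented the weakness of absolute-margin losses, including the one-vs-all losses and that of Lee et al. (2004). Our results separate these two families, since only the first admits a small convex repair.

Convex losses of the form $G(\mathbf s)-s_y$ are well known. They appear as canonical composite losses (Reid et al., 2012), as losses built from generalized entropies (Duchi et al., 2018), and as Fenchel–Young losses (Blondel et al., 2020). We do not claim this form as new. Lemma 1 shows that under the exclusion property, such a loss is realized by the given $\psi$ itself, on all of $\mathbb R^n$, with the argmax preserved.

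Our lower bound builds on the method of Bun and Juvekar (2026) for the sign rank of intersections of halfspaces. They normalize vectors as in Forster (2002), average over pairs with prescribed inner products, and show that the Taylor polynomial of the average vanishes. Related averaging appears in Daniely et al. (2014), and leading-term arguments go back to Minsky and Papert (1969). The new steps here are a reduction from arbitrary convex parametrizations to families of cones, and a vector-valued version of the method in which the cones depend on the instance. Lower bounds for convex reductions that depend only on the hypothesis class (Chornomaz et al., 2025) cannot give our result, because $\mathcal H_{\rm lin}$ does have a small convex formulation under other losses.

**Organization.** Section 2 gives definitions. Section 3 constructs the scoring class, and Section 4 makes it explicit for two one-vs-all surrogates. Section 5 states the lower bound and the dichotomy. The proofs are in the appendix.

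## 2 Formal Definitions: Consistency, Calibration, Convex Parametrizations

We write $\operatorname{Argmax}\mathbf u$ for the set of maximizing indices and $\operatorname{argmax}\mathbf u$ for its smallest element. The class $\mathcal H_{\rm lin}$ consists of the maps $\mathbf x\mapsto\operatorname{argmax}(\mathbf W\mathbf x+\mathbf b)$. Surrogates and scoring functions are Borel, and we abbreviate $\psi_y=\psi(y,\cdot)$. For a distribution $D$, let

$$
\mathrm{er}^{0\text{-}1}_D[h]=\mathbf P(h(X)\ne Y),\qquad \mathrm{er}^\psi_D[\mathbf f]=\mathbf E\,\psi(Y,\mathbf f(X)),\qquad \mathrm{er}^\psi_D[\mathcal F]=\inf_{\mathbf f\in\mathcal F}\mathrm{er}^\psi_D[\mathbf f].
$$

**Definition 1 (Realizable consistency).** A distribution $D$ is *$\mathcal H_{\rm lin}$-realizable* if $\mathrm{er}_D^{0\text{-}1}[h]=0$ for some $h\in\mathcal H_{\rm lin}$. The pair $(\psi,\mathcal F)$ is *realizable $\mathcal H_{\rm lin}$-consistent* if there is a strictly increasing $g:\mathbb R_+\to\mathbb R_+$, continuous at $0$ with $g(0)=0$, such that

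$$
\mathrm{er}^{0\text{-}1}_D[\operatorname{argmax}\circ\mathbf f]\le g\big(\mathrm{er}^\psi_D[\mathbf f]-\mathrm{er}^\psi_D[\mathcal F]\big)
$$

for all such $D$ and all $\mathbf f\in\mathcal F$ of finite risk. The function $g$ may depend on $n$ and $d$, but not on $D$.

**Definition 2 (Symmetry and calibration).** A surrogate is *convex* if every $\psi_y$ is convex. It is *symmetric* if permuting labels and score coordinates together leaves it unchanged. For symmetric $\psi$, let

$$
\psi^*=\inf_{\mathbf u}\psi_1(\mathbf u),\qquad \Delta_\psi=\inf\{\psi_1(\mathbf u):u_2\ge u_1\}-\psi^* .
$$

We call $\psi$ *realizable calibrated* if $\Delta_\psi>0$. This is the usual calibration condition restricted to deterministic labels.

**Definition 3 (Convex parametrization).** A class $\mathcal F=\{\mathbf f_\theta:\theta\in\Theta\}$ is *$\psi$-convex with $p$ parameters* if $\Theta\subseteq\mathbb R^p$ is nonempty and convex, and $\theta\mapsto\psi(y,\mathbf f_\theta(\mathbf x))$ is convex for every $(\mathbf x,y)$.

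**Definition 4 (Exclusion and rigidity).** A symmetric surrogate has the *exclusion property* if, for some $M<\infty$,

$$
\sup\{\psi_n(\mathbf u):\psi_y(\mathbf u)\le M\text{ for all }y<n\}=\infty .
$$

It is *rigid* if every $\psi_k$ is bounded on every sublevel set of every $\psi_y$. A rigid surrogate lacks the exclusion property.

## 3 With the Exclusion Property, a Class $\mathcal F_{\rm link}$ Gives Convex Training and $\mathcal H_{\rm lin}$-Consistency

Define

$$
G(\mathbf s)=\inf_{\mathbf u}\max_y\big(\psi_y(\mathbf u)+s_y\big).
$$

For convex $\psi$, the minimax theorem gives

$$
G(\mathbf s)=\max_{\mathbf q}\big(H(\mathbf q)+\mathbf q^\top\mathbf s\big),\qquad H(\mathbf q)=\inf_{\mathbf u}\sum_yq_y\psi_y(\mathbf u),\tag{1}
$$

where $\mathbf q$ ranges over probability vectors. Thus $G$ is finite and convex.

**Lemma 1.** *Let $\psi$ be convex, symmetric and realizable calibrated, with the exclusion property. There are a constant $\epsilon\in\{0,1\}$ and a Borel map $T:\mathbb R^n\to\mathbb R^n$ such that, for all $\mathbf s$ and $y$,*

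$$
\psi(y,T(\mathbf s))=G(\mathbf s)-s_y+\epsilon,\qquad \operatorname{Argmax}T(\mathbf s)=\operatorname{Argmax}\mathbf s .
$$

Let $\mathcal F_{\rm link}=\{\mathbf x\mapsto T(\mathbf W\mathbf x+\mathbf b):\mathbf W\in\mathbb R^{n\times d},\ \mathbf b\in\mathbb R^n\}$.

**Theorem 2.** *Under the hypotheses of Lemma 1, the class $\mathcal F_{\rm link}$ is $\psi$-convex with $n(d+1)$ parameters, and $\operatorname{argmax}\circ\mathcal F_{\rm link}=\mathcal H_{\rm lin}$. For every $\mathcal H_{\rm lin}$-realizable $D$ and every $\mathbf f\in\mathcal F_{\rm link}$,*

$$
\mathrm{er}^{0\text{-}1}_D[\operatorname{argmax}\circ\mathbf f]\le\frac1{\Delta_\psi}\Big(\mathrm{er}^\psi_D[\mathbf f]-\mathrm{er}^\psi_D[\mathcal F_{\rm link}]\Big).
$$

No margin or moment assumption is needed, and $D$ may put mass on the decision boundaries. The map $T$ never has to be evaluated, since training uses only $G$ and prediction uses only $\mathbf s$.

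**Remark 1 (Bayes consistency).** Suppose $\epsilon=0$. For any $\mathbf u$, the choice $s_y=-\psi_y(\mathbf u)$ gives $G(\mathbf s)\le0$, and hence $\psi_y(T(\mathbf s))\le\psi_y(\mathbf u)$ for all $y$. So $\psi\circ T$ has the same conditional Bayes risk as $\psi$. It therefore inherits every calibration inequality of $\psi$, including those for noisy labels.

## 4 Implementation for the One-vs-All Logistic and Hinge Surrogates

For these two surrogates it is enough to subtract a common threshold from the linear scores. Let $\sigma(t)=1/(1+e^{-t})$, and let $s_{(2)}$ be the second largest entry of $\mathbf s$, counted with multiplicity.

**Proposition 3.** *The conclusions of Theorem 2 hold for the following explicit links.*

*(a) For $\phi(t)=\ln(1+e^{-t})$, take $T(\mathbf s)=\mathbf s-\tau(\mathbf s)\mathbf 1$, where $\sum_k\sigma(s_k-\tau(\mathbf s))=1$. Here $\Delta_\psi=2\ln2$. The loss is smooth in $\mathbf s$, with gradient $\sigma(T(\mathbf s))-\mathbf e_y$.*

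*(b) For $\phi(t)=(1-t)_+$, take $T(\mathbf s)=\mathbf s-(1+s_{(2)})\mathbf 1$. Here $\Delta_\psi=2$.*

The threshold in (a) can be found by bisection, and it also appears in the projection layer of Amos et al. (2019). The resulting loss is a Fenchel–Young loss. In (b), the resulting loss is exactly that of Crammer and Singer (2001) with margin $2$. The factor of two gained over Zhang and Agarwal's constant comes from a sharper pointwise estimate. The gain due to the new class is convexity.

## 5 Without the Exclusion Property, Convex Training Needs Exponentially Many Parameters

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\psi$ be a symmetric surrogate without the exclusion property.*

*(a) Suppose $d\ge Cn$. If $\mathcal F$ is $\psi$-convex with $p$ parameters and $(\psi,\mathcal F)$ is realizable $\mathcal H_{\rm lin}$-consistent, then $p\ge e^{d/C}$.*

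*(b) If $\psi$ is rigid, no such $\mathcal F$ exists for any $d\ge1$ and any finite $p$.*

The scores need only be Borel in $\mathbf x$, and their argmax need not be a linear classifier. In particular, the theorem covers linear scores over any fixed Borel feature map. Combining Theorems 2 and 4 gives the dichotomy.

**Corollary 5.** *Fix $n\ge2$ and a convex, symmetric, realizable calibrated $\psi$. The following are equivalent.*

1. *The surrogate $\psi$ has the exclusion property.*
2. *For every $d$, some $\psi$-convex class with $n(d+1)$ parameters is realizable $\mathcal H_{\rm lin}$-consistent.*
3. *For all large $d$, some $\psi$-convex class with $e^{o(d)}$ parameters is realizable $\mathcal H_{\rm lin}$-consistent.*

**Remark 2 (The entries of Table 1).** A one-vs-all surrogate has $\Delta_\psi\ge\phi(0)-\inf\phi>0$, because $u_2\ge u_1$ forces $u_1\le0$ or $-u_2\le0$. If $\phi$ is nonincreasing, the scores $-t\mathbf e_n$ with $t\to\infty$ show exclusion. Otherwise $\phi$ tends to infinity at both ends, so each $\psi_y$ has compact sublevel sets and $\psi$ is rigid. For $n\ge3$, the Lee–Lin–Wahba surrogates satisfy $\psi_n\le\psi_1+\psi_2$, so they lack the exclusion property.

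## 6 Conclusion

For convex, symmetric, realizable calibrated surrogates, one condition on the loss decides whether a scoring class of subexponential size can give both realizable $\mathcal H_{\rm lin}$-consistency and convex training. The one-vs-all logistic and hinge surrogates satisfy the condition. The squared loss does not, and neither do the Lee–Lin–Wahba surrogates with at least three classes. We leave open whether any finite number of parameters suffices for the latter, and what happens for asymmetric surrogates.

# Appendix

For a convex function $f:O\to\mathbb R_+$ on an open convex set, let

$$
\operatorname{rec}f=\{\mathbf v:\ \theta+t\mathbf v\in O\text{ and }f(\theta+t\mathbf v)\le f(\theta)\text{ for all }\theta\in O,\ t\ge0\}.
$$

This is a closed convex cone. We repeatedly use the following standard fact:

$$
r_j\to\infty,\quad\theta_j/r_j\to\mathbf v,\quad f(\theta_j)/r_j\to0\quad\Longrightarrow\quad\mathbf v\in\operatorname{rec}f.\tag{R}
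$$

To see it, note that $(1-t/r_j)\theta+(t/r_j)\theta_j\to\theta+t\mathbf v$. The ray from $\theta$ therefore lies in the closure of $O$, and hence in $O$. Convexity and continuity then give the inequality.

## A Proof of Lemma 1

*Proof.* Let $K_y=\operatorname{rec}\psi_y$ and $\mathcal C=\bigcap_yK_y$. Calibration implies

$$
\mathbf v\in K_y\ \Longrightarrow\ v_y=\max_kv_k.\tag{2}
$$

Indeed, if $v_k>v_y$, then moving along $\mathbf v$ from a near-minimizer of $\psi_y$ reaches a near-minimizer with $u_k\ge u_y$. This contradicts $\Delta_\psi>0$.

By (2) and symmetry, $\mathcal C=K_y\cap\mathbb R\mathbf 1$ for every $y$. So $\mathcal C$ is $\{\mathbf 0\}$, $\mathbb R\mathbf 1$, or a half-line. Symmetry also shows that $u_y=u_k$ implies $\psi_y(\mathbf u)=\psi_k(\mathbf u)$.

Fix $\mathbf s$ and let $A=\operatorname{Argmax}\mathbf s$. We will find $\mathbf u$ with

$$
\psi_k(\mathbf u)+s_k=G(\mathbf s)+\epsilon\ \text{ for all }k,\qquad A\subseteq\operatorname{Argmax}\mathbf u.\tag{3}
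$$

This forces $\operatorname{Argmax}\mathbf u=A$, because $u_k=u_y$ then implies $s_k=s_y$. The pairs $(\mathbf s,\mathbf u)$ satisfying (3) form a Borel set with closed sections. Once these sections are shown to be nonempty, a Borel selection $T$ exists (Kechris, 1995, Theorem 18.18). There are two cases.

**Case 1: $\mathcal C$ is a subspace.** Take $\epsilon=0$. Every $\psi_y$ is invariant under translation by $\mathcal C$. Exclusion therefore gives an unbounded sequence in $\mathcal C^\perp$ on which $\psi_1,\dots,\psi_{n-1}$ are bounded. By (R), some $\mathbf v\notin\mathcal C$ lies in $K_1\cap\dots\cap K_{n-1}$. By (2), after scaling, $\mathbf v=\beta\mathbf 1-\mathbf e_n$ for some $\beta\in\mathbb R$. By symmetry,

$$
\mathbf v^k:=\beta\mathbf 1-\mathbf e_k\in K_y\qquad\text{for all }y\ne k.
$$

By (R), the infimum defining $G(\mathbf s)$ is attained, and the convex set

$$
\Omega=\{\mathbf u:\psi_k(\mathbf u)+s_k\le G(\mathbf s)\text{ for all }k\}
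$$

is compact modulo $\mathcal C$.

For $y\in A$, the $y$-th constraint is tight throughout $\Omega$. To see this, take a maximizer $\mathbf q$ in (1) and swap $q_y$ with a largest coordinate. Since $H$ is symmetric and $s_y$ is maximal, the result is a maximizer with $q_y>0$. For this maximizer and any $\mathbf u\in\Omega$,

$$
G(\mathbf s)\le\sum_kq_k(\psi_k(\mathbf u)+s_k)\le G(\mathbf s),
$$

which gives tightness.

Averaging over permutations of $A$ gives a point $\mathbf u^0\in\Omega$ that is constant on $A$. Consider the vectors $\lambda\ge0$ for which

$$
\mathbf u=\mathbf u^0+\sum_{k\notin A}\lambda_k\mathbf v^k\in\Omega.
$$

They form a nonempty compact set, because differences of coordinates are bounded on $\Omega$. Choose one that maximizes $\sum_k\lambda_k$.

Fix $k\notin A$ and $y\in A$. Increasing $\lambda_k$ preserves all constraints other than the $k$-th, so maximality makes the $k$-th constraint tight. If $u_k>u_y$, we could increase $\lambda_k$ until $u_k=u_y$. At that point $\psi_k+s_k<\psi_y+s_y\le G(\mathbf s)$, so we would still be in $\Omega$, contradicting maximality. Thus (3) holds.

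**Case 2: $\mathcal C$ is a half-line.** Take $\epsilon=1$. We treat $\mathcal C=\mathbb R_+\mathbf 1$; for the other half-line, reverse the sign of $w$ below. Let

$$
\tilde\psi_y(\mathbf u)=\lim_{w\to\infty}\psi_y(\mathbf u+w\mathbf 1)\le\psi_y(\mathbf u).
$$

This surrogate is convex, symmetric and invariant under shifts by $\mathbf 1$. It has the same $\psi^*$, $\Delta_\psi$ and $G$ as $\psi$, so it also satisfies (2). By Dini's theorem, the convergence is uniform on compact sets. Since $-\mathbf 1\notin K_y$, fact (R) shows that $\psi_y(\mathbf u+w\mathbf 1)\to\infty$ as $w\to-\infty$, uniformly on compact sets.

Take a sequence witnessing exclusion, and write it as $\mathbf u^j+w_j\mathbf 1$ with $\mathbf u^j\perp\mathbf 1$. If the $\mathbf u^j$ were bounded, boundedness of $\psi_1$ would bound $w_j$ from below, and then $\psi_n$ would be bounded too. So the $\mathbf u^j$ are unbounded. By (R), (2) and symmetry, $-\mathbf e_k\in\operatorname{rec}\tilde\psi_y$ for $k\ne y$. That is, $\tilde\psi_y$ is nondecreasing in every coordinate other than the $y$-th.

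We need two further facts.

- For $k\ne y$, we have $\tilde\psi_k(R\mathbf e_y)\to\infty$ as $R\to\infty$. This follows from (R) and (2).
- For every $\mathbf u$, we have $\min_k(\tilde\psi_k(\mathbf u)+s_k)\le G(\mathbf s)$. Indeed, given any $\mathbf u'$, an index $k$ minimizing $u'_k-u_k$ satisfies $\tilde\psi_k(\mathbf u')\ge\tilde\psi_k(\mathbf u)$.

Fix $y\in A$, and put

$$
\mathbf u=w\mathbf 1-\sum_{k\notin A}\lambda_k\mathbf e_k,\qquad r_k=\psi_k(\mathbf u)+s_k-G(\mathbf s)-1,
$$

on the box $\lambda\in[0,R]^{[n]\setminus A}$, $|w|\le R'$. Choose first $R$ and then $R'$ sufficiently large. The following then hold on the faces of the box.

- If $\lambda_k=0$, then $r_k=r_y+s_k-s_y<r_y$.
- If $\lambda_k=R$, then $\psi_k(\mathbf u)\ge\tilde\psi_k(R\mathbf e_y)$, so $r_k\ge1$.
- If $w=-R'$, then $\min_kr_k>0$.
- If $w=R'$, then $\min_kr_k<0$.

Consider the functions $\min(r_k,1)-\min(r_y,1)$ for $k\notin A$, together with $\min_kr_k$. Each has opposite weak signs on its pair of opposite faces. By the Poincaré–Miranda theorem, they have a common zero. Since $r_k=r_y$ for $k\in A$, all the $r_k$ vanish at that point. This gives (3). □

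## B Proof of Theorem 2

*Proof.* Convexity and the identity $\operatorname{argmax}\circ\mathcal F_{\rm link}=\mathcal H_{\rm lin}$ follow from Lemma 1 and (1). We prove the risk bound in two parts.

**Part 1: $\mathrm{er}^\psi_D[\mathcal F_{\rm link}]=\psi^*+\epsilon$.** The lower bound follows from $G(\mathbf s)\ge\psi^*+s_y$.

For the upper bound, let $(\mathbf W,\mathbf b)$ realize $D$ and fix $\eta>0$. Choose $\mathbf u$ with $\psi_1(\mathbf u)\le\psi^*+\eta$, and let $\rho=\max_k\psi_k(\mathbf u)$. For $t>0$, consider the affine scores

$$
s_k^t(\mathbf x)=t(\mathbf W\mathbf x+\mathbf b)_k-\rho k.
$$

Let $y=\operatorname{argmax}(\mathbf W\mathbf x+\mathbf b)$. For all $t$ and $k$ we have $s^t_k-s^t_y\le n\rho$. Once $t$ is large enough, depending on $\mathbf x$, we have $s^t_k-s^t_y\le-\rho$ for all $k\ne y$. Here we use that ties are broken toward the smallest index.

Insert into the definition of $G$ the vector $\mathbf u$ with coordinates $1$ and $y$ exchanged. This shows that $G(\mathbf s^t)-s^t_y$ is always at most $(n+1)\rho$, and is eventually at most $\psi^*+\eta$. By the reverse Fatou lemma, the limit superior of the risk is at most $\psi^*+\epsilon+\eta$. Now let $\eta\to0$.

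**Part 2: each error costs at least $\Delta_\psi$.** If $\operatorname{argmax}\mathbf s\ne y$, then $s_k\ge s_y$ for some $k\neq y$. Hence

$$
G(\mathbf s)-s_y\ge\inf_{\mathbf u}\max\big(\psi_y(\mathbf u),\psi_k(\mathbf u)\big)\ge\psi^*+\Delta_\psi,
$$

because every $\mathbf u$ has $u_k\ge u_y$ or $u_y\ge u_k$. So for all $\mathbf s$ and $y$,

$$
\Delta_\psi\,\mathbf 1(\operatorname{argmax}\mathbf s\ne y)\le\psi(y,T(\mathbf s))-\psi^*-\epsilon.
$$

Take expectations and apply Part 1. □

## C Proof of Proposition 3

*Proof.* Both links preserve the set of maximizers. In both cases $\psi^*=0$ and $\Delta_\psi=\inf_t(\phi(t)+\phi(-t))=2\phi(0)$.

(a) Here $\psi_y(\mathbf u)=\sum_k\ln(1+e^{u_k})-u_y$. At $\mathbf u=T(\mathbf s)$, the quantity $\psi_y(\mathbf u)+s_y$ has the same value for all $y$, namely

$$
c=\sum_k\ln(1+e^{s_k-\tau})+\tau .
$$

Thus $G(\mathbf s)\le c$. The vector $\mathbf q=\sigma(\mathbf u)$ is a probability vector, and $\mathbf u$ minimizes $\sum_yq_y\psi_y$. So (1) gives $G(\mathbf s)\ge c$. Hence $T$ satisfies Lemma 1 with $\epsilon=0$.

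The function $\tau$ is smooth by the implicit function theorem. Differentiating $c$ and using $\sum_kq_k=1$ gives $\nabla G=\mathbf q$.

(b) Let $\delta=\max_ks_k-s_{(2)}$. One coordinate of $T(\mathbf s)$ equals $\delta-1$, and all others are at most $-1$. If $y$ is that coordinate, the loss is $(2-\delta)_+$. Otherwise it is $2+s_{(2)}-s_y+\delta$. In both cases it equals

$$
\max_k\big(2\cdot\mathbf 1(k\ne y)+s_k-s_y\big).
$$

This is convex in $\mathbf s$, and it is at least $2$ on every error. Along the scores $\mathbf s^t$ of Appendix B with $\rho=2$, it is bounded and eventually zero. The proof of Theorem 2 therefore applies. □

## D Proof of Theorem 4

Let $\mathcal F$ be $\psi$-convex and realizable $\mathcal H_{\rm lin}$-consistent, and write $L_y(\mathbf x,\theta)=\psi(y,\mathbf f_\theta(\mathbf x))$.

Replace $\Theta$ by its relative interior, viewed as an open subset of its affine hull. This does not increase $p$. For the distributions used below, every point of the relative interior has finite risk, so by convexity the infimal risk is unchanged. We may thus assume that $\Theta\subseteq\mathbb R^p$ is open. Fix a countable dense set $Q\subset\Theta$.

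The proof has five parts. Parts 1 and 2 convert consistency into a statement about cones. Part 3 shows that certain averages are smooth, and Part 4 shows that the cones constrain their Taylor polynomials. Part 5 combines these facts.

### Part 1: Removing directions that help all labels

Fix $\mathbf x$ and suppress it from the notation. Define

$$
S=\sum_yL_y,\qquad E=\Big\{\xi\in\mathbb R^p:\sup_{\theta\in\Theta}\frac{|\xi^\top\theta|}{1+S(\theta)}<\infty\Big\},\qquad N=E^\perp .
$$

For a subspace $U$, let $L^U_y(\theta)$ be the infimum of $L_y$ on $\Theta\cap(\theta+U)$. This is a finite convex function on the open set $\Theta+U$. Put $K_y=\operatorname{rec}L_y^N$, a closed convex cone containing $N$.

**Lemma 6.** *(i) For each $\theta\in\Theta+N$, there is a single sequence in $\Theta\cap(\theta+N)$ along which $L_y\to L^N_y(\theta)$ for all $y$.*

*(ii) If $\psi$ lacks the exclusion property, any $n-1$ of the cones $K_y$ intersect in $N$. If $\psi$ is rigid, every $K_y$ equals $N$.*

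*Proof.* Among the subspaces $U\subseteq N$ for which (i) holds with $U$ in place of $N$, choose one of largest dimension. The zero subspace qualifies. By (i), the infimum of $S$ on $\Theta\cap(\theta+U)$ is $S^U(\theta):=\sum_yL_y^U(\theta)$.

Let $\mathbf v\in\bigcap_y\operatorname{rec}L^U_y$. Every $\xi\in E$ is orthogonal to $U$, so $|\xi^\top\theta|\le\mathrm{const}\cdot(1+S^U(\theta))$ on $\Theta+U$. Since $S^U$ is bounded along rays in direction $\mathbf v$, we get $\xi^\top\mathbf v=0$. Thus $\mathbf v\in N$. Moreover, for $\theta\in\Theta+U$ and all $y$,

$$
L_y^{U+\mathbb R\mathbf v}(\theta)=\lim_{t\to\infty}L^U_y(\theta+t\mathbf v).
$$

A diagonal argument shows that $U+\mathbb R\mathbf v$ also satisfies (i). By maximality, $\mathbf v\in U$. Hence $\bigcap_y\operatorname{rec}L^U_y=U$.

It follows that $\operatorname{dist}(\theta,U)\le\mathrm{const}\cdot(1+S^U(\theta))$. Otherwise (R) would give a nonzero common recession direction in $U^\perp$. Therefore $U^\perp\subseteq E$, and so $U=N$. This proves (i) and shows that $\bigcap_yK_y=N$.

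Suppose exclusion fails, and fix $k$. For each $M$ there is $M'$ such that $\max_{y\ne k}L_y\le M$ implies $L_k\le M'$. By (i), $\max_{y\ne k}L^N_y<M$ implies $L^N_k\le M'$. So $L^N_k$ is bounded along any ray whose direction lies in $\bigcap_{y\ne k}K_y$. By (R), that direction lies in $K_k$, and hence in $N$. For rigid $\psi$, the same argument gives $K_y\subseteq K_k$ for all $y$ and $k$. □

From now on we write $N(\mathbf x)$ and $K_y(\mathbf x)$.

### Part 2: From consistency to recession directions

Let $m=n-1$, and let $\mathbf W$ be an $m\times d$ standard Gaussian matrix. Given a point $\mathbf x_0$, define the linear classifier

$$
h_{\mathbf W}(\mathbf x)=\operatorname{argmax}\big(0,\mathbf W(\mathbf x-\mathbf x_0)\big).
$$

**Lemma 7.** *There are a compact set $X_0$ of positive Lebesgue measure, a density point $\mathbf x_0\in X_0$, a subspace $N_0$, and a Borel map $\mathbf W\mapsto\mathbf v(\mathbf W)$ into the unit vectors of $N_0^\perp$, such that:*

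*(i) each fixed vector outside $N_0$ lies outside $N(\mathbf x)$ for almost every $\mathbf x\in X_0$;*

*(ii) $\mathbf v(\mathbf W)\in K_{h_{\mathbf W}(\mathbf x)}(\mathbf x)$ outside a Borel null set of pairs $(\mathbf x,\mathbf W)$ with $\mathbf x\in X_0$.*

*Proof.* **Choice of $N_0$ and $X_0$.** The supremum defining $E(\mathbf x)$ can be taken over $Q$. Hence, for each $\mathbf v$, the set $\{\mathbf x:\mathbf v\notin N(\mathbf x)\}$ is a projection of a Borel set, and so is Lebesgue measurable. Choose $N_0$ of largest dimension such that $X'=\{\mathbf x:N_0\subseteq N(\mathbf x)\}$ has positive measure. Maximality gives (i) on $X'$.

Let $\pi$ be the orthogonal projection onto $N_0^\perp$. For $\vartheta\in\pi\Theta$, put

$$
L^0_y(\mathbf x,\vartheta)=\inf\{L_y(\mathbf x,\theta):\theta\in\Theta,\ \pi\theta=\vartheta\}.
$$

This is convex in $\vartheta$. It is Borel in $\mathbf x$, since a countable dense subset of the fiber suffices.

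By Lusin's theorem, there is a compact $X_0\subseteq X'$ of positive measure on which the functions

$$
L_y(\cdot,\theta),\qquad L^0_y(\cdot,\pi\theta),\qquad\operatorname{argmax}\mathbf f_\theta(\cdot)\qquad(\theta\in Q,\ y\in[n])
$$

are all continuous. Every $\theta\in\Theta$ is a convex combination of points of $Q$, so $L_y(\cdot,\theta)$ is bounded on $X_0$. Choose a density point $\mathbf x_0\in X_0$.

Let $D_{\mathbf W}$ be the uniform distribution on $X_0$ labeled by $h_{\mathbf W}$. Let $\mathcal R_{\mathbf W}(\theta)$ be the surrogate risk of $\mathbf f_\theta$ under $D_{\mathbf W}$. It is finite and convex in $\theta$, hence continuous.

**Claim.** *There is $M<\infty$ such that $\pi\{\theta:\mathcal R_{\mathbf W}(\theta)<M\}$ is unbounded for almost every $\mathbf W$.*

For almost every $\mathbf W$, two distinct labels $y,y'$ have decision regions with nonempty interior. These regions are cones with apex $\mathbf x_0$. Since $\mathbf x_0$ is a density point, there are points $\mathbf x_j,\mathbf x_j'\in X_0$ tending to $\mathbf x_0$ with labels $y$ and $y'$, respectively. Put

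$$
\Lambda_j(\theta)=\tfrac12\big(L_y(\mathbf x_j,\theta)+L_{y'}(\mathbf x'_j,\theta)\big),\qquad \Lambda^*=\inf_\theta\tfrac12\big(L_y(\mathbf x_0,\theta)+L_{y'}(\mathbf x_0,\theta)\big).
$$

Fix $\kappa>0$ with $g(\kappa)<1/4$. Choose $\theta_0\in Q$ whose value in the last infimum is less than $\Lambda^*+\kappa/4$. Choose $\delta\in(0,1/2]$ such that $\delta L_k(\mathbf x,\theta_0)\le\kappa/4$ for all $k$ and all $\mathbf x\in X_0$. These choices depend on $\mathbf W$ only through the pair $(y,y')$.

Let $D_j$ give weight $\delta$ to $D_{\mathbf W}$ and weight $(1-\delta)/2$ to each of $(\mathbf x_j,y)$ and $(\mathbf x_j',y')$. This distribution is realizable. For large $j$, continuity gives $\Lambda_j(\theta_0)<\Lambda^*+\kappa/4$, and $\mathbf f_{\theta_0}$ makes the same prediction at $\mathbf x_j$ and $\mathbf x_j'$. Its error under $D_j$ is then at least $1/4$, so its excess surrogate risk exceeds $\kappa$. Hence some $\theta_j\in\Theta$ satisfies

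$$
\delta\mathcal R_{\mathbf W}(\theta_j)+(1-\delta)\Lambda_j(\theta_j)<(1-\delta)\Lambda^*-\kappa/2 .
$$

In particular,

$$
\mathcal R_{\mathbf W}(\theta_j)<\Lambda^*/\delta,\qquad\Lambda_j(\theta_j)\le\Lambda^*-\kappa/2.
$$

Suppose that a subsequence of $\pi\theta_j$ converges. Along it, the midpoints $\theta_j'=(\theta_j+\theta_0)/2$ satisfy $\Lambda_j(\theta_j')\le\Lambda^*-\kappa/8$, and $\pi\theta_j'$ converges to a point $\vartheta$ of the open set $\pi\Theta$.

Finite convex functions that converge on a dense subset of an open convex set converge locally uniformly (Rockafellar, 1970, Theorem 10.8). Applying this to $L^0_y(\mathbf x_j,\cdot)$ and $L^0_{y'}(\mathbf x_j',\cdot)$ gives

$$
\tfrac12\big(L^0_y(\mathbf x_0,\vartheta)+L^0_{y'}(\mathbf x_0,\vartheta)\big)\le\Lambda^*-\kappa/8 .
$$

But $N_0\subseteq N(\mathbf x_0)$, so Lemma 6(i) shows that the left side is at least $\Lambda^*$. This contradiction gives $\|\pi\theta_j\|\to\infty$. Taking $M$ larger than the finitely many possible values of $\Lambda^*/\delta$ proves the claim.

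**Choice of $\mathbf v(\mathbf W)$.** Let $\theta_j(\mathbf W)$ be the first point of $Q$ with $\mathcal R_{\mathbf W}(\theta)<M$ and $\|\pi\theta\|>j$. It exists for almost every $\mathbf W$, and it is Borel in $\mathbf W$.

A bounded sequence of random vectors has a measurably chosen convergent subsequence (Kabanov and Stricker, 2001). Pass to such a subsequence, and let

$$
\mathbf v(\mathbf W)=\lim_j\frac{\pi\theta_j(\mathbf W)}{\|\pi\theta_j(\mathbf W)\|}.
$$

By Fatou's lemma and Fubini's theorem,

$$
\liminf_jL_{h_{\mathbf W}(\mathbf x)}(\mathbf x,\theta_j(\mathbf W))<\infty
$$

outside a Borel null set of pairs. For $\mathbf x\in X_0$ we have $N_0\subseteq N(\mathbf x)$, and so $L_y^{N(\mathbf x)}(\mathbf x,\pi\theta)\le L_y(\mathbf x,\theta)$. Fact (R) now gives (ii). □

**Proof of Theorem 4(b).** If $\psi$ is rigid, Lemmas 6(ii) and 7(ii) give a matrix $\mathbf W$ with $\mathbf v(\mathbf W)\in N(\mathbf x)$ for almost every $\mathbf x\in X_0$. This contradicts Lemma 7(i). □

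### Part 3: Conditional averages are smooth

Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$, and let $\mathbf t$ be standard Gaussian in $\mathbb R^m$.

**Lemma 8.** *There is an absolute constant $C_0$ with the following property. Let $\ell\ge m$ be even, and let $d\ge C_0\ell$. Let $\Phi(\mathbf W)$ be a Borel function with values in a Euclidean space, with $\|\Phi\|\le1$. For almost every $\omega$, the function*

$$
F_\omega(\mathbf t)=\mathbf E[\Phi(\mathbf W)\mid\mathbf W\omega=\mathbf t]
$$

*has a $C^\ell$ version. Its Taylor polynomial $P_\omega$ of degree $\ell-1$ at zero satisfies*

$$
\mathbf E_\omega\mathbf E_{\mathbf t}\|F_\omega(\mathbf t)-P_\omega(\mathbf t)\|\le e^{-\ell}.
$$

*Proof.* Expand $F_\omega=\sum_\alpha c_\alpha(\omega)\mathsf h_\alpha$ in orthonormal Hermite polynomials, where $c_\alpha(\omega)=\mathbf E[\Phi(\mathbf W)\mathsf h_\alpha(\mathbf W\omega)]$. Let $\mu_j=\mathbf E|\omega^\top\omega'|^j$, where $\omega'$ is an independent copy of $\omega$.

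*The coefficients.* We use the standard identity

$$
\mathbf E_{\mathbf W}[\mathsf h_\alpha(\mathbf W\omega)\mathsf h_\alpha(\mathbf W\omega')]=(\omega^\top\omega')^{|\alpha|}.
$$

For any scalar function $a$ in $L^2$ of the sphere, it gives

$$
\mathbf E_{\mathbf W}\big(\mathbf E_\omega\, a(\omega)\mathsf h_\alpha(\mathbf W\omega)\big)^2=\mathbf E\,a(\omega)a(\omega')(\omega^\top\omega')^{|\alpha|}\le\mu_{|\alpha|}\,\mathbf E\,a^2 .
$$

The inequality uses $2|a(\omega)a(\omega')|\le a(\omega)^2+a(\omega')^2$. By duality, applied to each coordinate of $\Phi$,

$$
\mathbf E_\omega\|c_\alpha(\omega)\|^2\le\mu_{|\alpha|}.\tag{4}
$$

*The moments.* We have $\mu_{j+2}/\mu_j=(j+1)/(j+d)$, and so $\mu_\ell\le(\ell/d)^{\ell/2}$. If $d-1\ge2e^{14}\ell$ and $j\ge\ell$, then

$$
(1+2/j)^{7\ell}\le e^{14\ell/j}\le1+e^{14}\ell/j\le\frac{j+d}{j+1}.
$$

So $(j/\ell)^{7\ell}\mu_j$ does not increase when $j$ increases by two. Starting from $j=\ell$ and $j=\ell+1$, we obtain

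$$
\mu_j\le e^7(\ell/d)^{\ell/2}(\ell/j)^{7\ell}\qquad(j\ge\ell).\tag{5}
$$

*Smoothness.* For $\beta\le\alpha$ we have $\partial^\beta\mathsf h_\alpha=\sqrt{\alpha!/(\alpha-\beta)!}\;\mathsf h_{\alpha-\beta}$, and the derivative vanishes for other $\beta$. Also $|\mathsf h_\alpha(\mathbf t)|\le e^{\|\mathbf t\|^2/4}$ (Indritz, 1961).

For $j\ge\ell$, the number of multi-indices with $|\alpha|=j$ is at most $\binom{j+\ell}{\ell}\le(2ej/\ell)^\ell$. With (4) and (5), this gives

$$
\mathbf E_\omega\sum_\alpha\|c_\alpha(\omega)\|(1+|\alpha|)^{\ell/2}<\infty.
$$

For almost every $\omega$, the series therefore converges locally uniformly together with its derivatives of order at most $\ell$.

*The remainder.* Let $\mathsf r_\alpha$ be $\mathsf h_\alpha$ minus its Taylor polynomial of degree $\ell-1$. It vanishes if $|\alpha|<\ell$. Otherwise, Taylor's theorem, Cauchy–Schwarz and Vandermonde's identity give

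$$
|\mathsf r_\alpha(\mathbf t)|\le e^{\|\mathbf t\|^2/4}\sum_{|\beta|=\ell}\frac{|\mathbf t^\beta|}{\sqrt{\beta!}}\binom\alpha\beta^{1/2}\le e^{\|\mathbf t\|^2/4}\frac{\|\mathbf t\|^\ell}{\sqrt{\ell!}}\binom{|\alpha|}\ell^{1/2}.
$$

Now $\|\mathbf t\|^\ell/\sqrt{\ell!}\le2^\ell e^{\|\mathbf t\|^2/8}$ and $\mathbf E\,e^{3\|\mathbf t\|^2/8}=2^m$. Hence $\mathbf E|\mathsf r_\alpha|\le4^\ell(e|\alpha|/\ell)^{\ell/2}$. Summing over $\alpha$, and using $8e^{3/2}<36$, we get

$$
\begin{aligned}
\mathbf E_\omega\mathbf E_{\mathbf t}\|F_\omega-P_\omega\|
&\le36^\ell\sum_{j\ge\ell}(j/\ell)^{3\ell/2}\sqrt{\mu_j}\\
&\le e^{7/2}\,36^\ell(\ell/d)^{\ell/4}\sum_{j\ge\ell}(\ell/j)^{2\ell}.
\end{aligned}
$$

The last sum is at most $2$. The bound is therefore at most $e^{-\ell}$ when $C_0$ is large enough. □

### Part 4: The cones constrain the Taylor coefficients

**Lemma 9.** *Let $K_1,\dots,K_n$ be closed convex cones, any $n-1$ of which intersect in the subspace $N$. Let $F$ be a $C^\ell$ function of $\mathbf t=(t_2,\dots,t_n)$. Suppose that $F(\mathbf t)\in K_y$ whenever $y$ is the unique maximizer of $(0,t_2,\dots,t_n)$. Then every Taylor coefficient of $F$ at zero of order less than $\ell$ lies in $N$.*

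*Proof.* Every $K_y$ contains $N$, so we may pass to the quotient and assume $N=\{\mathbf 0\}$. Suppose some coefficient of order less than $\ell$ is nonzero. Let $P$ be the lowest nonzero homogeneous part of the Taylor expansion, of degree $j$. Since $P(\mathbf t)=\lim_{r\downarrow0}r^{-j}F(r\mathbf t)$, the polynomial $P$ satisfies the same cone constraints as $F$.

Choose reals $a_2>\dots>a_n>0$ that are linearly independent over $\mathbb Q$. For a sign vector $\varsigma\in\{\pm1\}^{n-1}$, substitute $t_i=\varsigma_ir^{a_i}$ with $0<r<1$. The maximizer $y(\varsigma)$ is the largest $i$ with $\varsigma_i=+1$, or $1$ if there is none.

As $r\downarrow0$, a single monomial $\mathbf c\,\mathbf t^\alpha$ of $P$ dominates, where $\mathbf c\ne\mathbf 0$ and $\alpha$ do not depend on $\varsigma$. Since the cones are closed,

$$
\varsigma^\alpha\mathbf c\in K_{y(\varsigma)}\qquad\text{for every }\varsigma .
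$$

Put $\mathbf c'=(-1)^{|\alpha|}\mathbf c$. Taking all signs negative gives $\mathbf c'\in K_1$. If $\alpha_y$ is even, flipping only the $y$-th sign gives $\mathbf c'\in K_y$. If $\alpha_y$ is odd and $\alpha_i$ is odd for some $i<y$, flipping both signs gives $\mathbf c'\in K_y$.

So $\mathbf c'$ lies in every cone, except possibly the one indexed by the first odd entry of $\alpha$. Hence $\mathbf c'=\mathbf 0$, a contradiction. □

### Part 5: Proof of Theorem 4(a)

Let $C=2C_0$ and $\ell=2\lfloor d/C\rfloor$. If $d\ge Cn$, then $\ell\ge m$, $d\ge C_0\ell$ and $\ell\ge d/C$.

**Normalization.** We use the following measure version of Forster's theorem (Böröczky et al., 2015). Let $\mathbf v$ be a random unit vector in an $r$-dimensional Euclidean space, with $\mathbf P(\mathbf v\in U)<\dim U/r$ for every nonzero proper subspace $U$. Then there is an invertible linear map $B$ such that $B\mathbf v/\|B\mathbf v\|$ has second moment matrix $I/r$.

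Choose a nonzero subspace $V\subseteq N_0^\perp$ of least dimension such that $\mathbf P(\mathbf v(\mathbf W)\in V)\ge\dim V/p$. The space $N_0^\perp$ itself qualifies. By minimality, the law of $\mathbf v(\mathbf W)$ conditioned on $V$ satisfies the hypothesis above.

Give $V$ the Euclidean norm $\|\cdot\|_V=\|B\cdot\|$, and define

$$
\mathbf z(\mathbf W)=\mathbf 1(\mathbf v(\mathbf W)\in V)\,\frac{\mathbf v(\mathbf W)}{\|\mathbf v(\mathbf W)\|_V},
$$

which is zero when $\mathbf v(\mathbf W)\notin V$. In orthonormal coordinates for $V$,

$$
\|\mathbf z\|_V\le1,\qquad\mathbf E\,\mathbf z\mathbf z^\top\succeq I/p.\tag{6}
$$

**Vanishing of the Taylor polynomial.** Apply Lemma 8 to $\mathbf z$ and to $\mathbf z\mathbf z^\top$, the latter with the Frobenius norm. Let

$$
\Sigma_\omega(\mathbf t)=\mathbf E[\mathbf z\mathbf z^\top\mid\mathbf W\omega=\mathbf t],
$$

and let $P_\omega$ be its Taylor polynomial of degree $\ell-1$.

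Fix $\mathbf x\in X_0$ outside a null set, and let $\omega=(\mathbf x-\mathbf x_0)/\|\mathbf x-\mathbf x_0\|$. The label $h_{\mathbf W}(\mathbf x)$ equals $\operatorname{argmax}(0,\mathbf W\omega)$.

For each coordinate $z_i$, both $\mathbf z$ and $(1+z_i)\mathbf z$ are nonnegative multiples of $\mathbf v(\mathbf W)$. By Lemma 7(ii), they lie in $K_{h_{\mathbf W}(\mathbf x)}(\mathbf x)$ almost surely. Their conditional averages given $\mathbf W\omega=\mathbf t$ lie in the corresponding cone for almost every $\mathbf t$. By continuity, this holds for every $\mathbf t$ with a unique maximizer.

By Lemmas 6(ii) and 9, the Taylor coefficients of these averages of order less than $\ell$ lie in $N(\mathbf x)$. Subtracting the average of $\mathbf z$ from that of $(1+z_i)\mathbf z$ shows that every column of $P_\omega(\mathbf t)$ lies in $N(\mathbf x)\cap V$.

**Conclusion.** Apply Lemma 7(i) to one fixed nonzero vector of $V$. It shows that $N(\mathbf x)\cap V\ne V$ for almost every $\mathbf x\in X_0$. Choose a unit vector $\xi\in V$ orthogonal to $N(\mathbf x)\cap V$, in the inner product of $V$. Then $\xi^\top P_\omega\xi=0$, and (6) gives

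$$
\frac1p\le\mathbf E(\xi^\top\mathbf z)^2=\mathbf E_{\mathbf t}\,\xi^\top\Sigma_\omega(\mathbf t)\xi\le\mathbf E_{\mathbf t}\|\Sigma_\omega(\mathbf t)-P_\omega(\mathbf t)\|_F .
$$

The right side depends only on $\omega$, and the inequality holds for the direction of almost every point of $X_0$. Since $\mathbf x_0$ is a density point of $X_0$, it holds for almost every $\omega$ on the sphere. Averaging over $\omega$ and applying Lemma 8 gives $1/p\le e^{-\ell}$. Therefore $p\ge e^{d/C}$. □

## E Proof of Corollary 5

*Proof.* Theorem 2 shows that statement 1 implies statement 2, which clearly implies statement 3. If statement 1 fails, Theorem 4(a) rules out statement 3. □
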